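\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\numberwithin{equation}{section}

\title{\textbf{A Nonlinear Kadison--Singer Theorem and\\ Worst-Case Pruning of Wide Multilayer Perceptrons}}
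\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning guarantees for wide networks usually hold on average over a data distribution. We show that, under the standard scaling of weights, a hidden layer that is wider than its two neighbors by a large constant factor can be pruned with a guarantee for every input. The layer contains $\lfloor 1/p\rfloor$ disjoint groups of neurons, each of which reproduces its output uniformly once the outgoing weights are multiplied by $1/p$. Nothing else is modified, and the bound on the product of spectral norms is nearly preserved. The constant does not depend on the dimension, and one choice of groups serves all Lipschitz activations at once. For ReLU the constant is optimal up to logarithms of the accuracy. For the identity activation, the statement contains the Kadison--Singer theorem of Marcus, Spielman and Srivastava. We obtain the general case by extending that theorem from quadratic forms to sums of squares of Lipschitz functions. The results apply to multilayer perceptrons (MLPs) and convolutional networks (CNNs) of any depth.
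\end{abstract}

\tableofcontents

\section{Introduction}

The simplest way to shrink a trained network is to keep a fraction $p$ of the neurons in a layer and multiply their outgoing weights by $1/p$. This is the operation performed by dropout. It gives smaller dense matrices and introduces no new parameters, so a network that was quantized beforehand remains quantized.

El Cheairi, Gamarnik and Mazumder \cite{EGM} showed that width alone can justify pruning of this kind. They consider a tall layer followed by a wide one, which they call a \emph{bottleneck}, and prove that its hidden neurons can be pruned once certain ratios of widths exceed a constant. Their error is an average over a distribution that is fixed before the mask is chosen. The activation must be twice differentiable, the required ratios grow exponentially with the position of the layer, and projections are inserted into the pruned network because its spectral norms are not controlled. They point to that control as a difficult question, and they set aside the worst-case error studied in \cite{QK}, for which only sublinear pruning rates had been obtained there.

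This paper asks whether a constant ratio of widths suffices when the distribution is removed altogether. Independent masks cannot answer the question: at any fixed ratio there are layers on which they fail with probability tending to one. In fact, for the identity activation, tied weights and $p=1/2$, the question is Weaver's form \cite{Weaver} of the Kadison--Singer problem, which was settled by Marcus, Spielman and Srivastava \cite{MSS}. Their proof studies the characteristic polynomial of the pruned matrix, and a nonlinear layer has no such polynomial.

We answer the question affirmatively for every Lipschitz activation. There are three main conclusions.
\begin{enumerate}
\item \textit{Pruning.} A bottleneck contains $\lfloor1/p\rfloor$ disjoint subnetworks, each within $\xi$ of it on all inputs. For ReLU, a width ratio of order $p^{-1}\xi^{-2}\log^6(2/\xi)$ suffices, and order $p^{-1}\xi^{-2}$ is necessary. At ratio $p^{-1}\xi^{-3}\log^9(2/\xi)$, the same subnetworks work for all $1$-Lipschitz activations vanishing at zero.
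\item \textit{Rounding.} Every soft mask with values in $[0,1]$ can be replaced by a mask with values in $\{0,1\}$, with small error on all inputs and no rescaling.
\item \textit{A nonlinear Kadison--Singer theorem.} Let the matrices $A_i$ have a bounded number of rows, with $\sum_iA_i^\top A_i\preceq I$ and $\|A_i\|_F^2\le\delta$. For every nonnegative, positively homogeneous, $1$-Lipschitz function $g$, there are signs $s_i$ such that
\[
\Big|\sum_is_i\,g(A_iz)^2\Big|\le C\sqrt\delta\,\log^3(2/\delta)\,\|z\|^2\qquad\text{for all }z.
\]
\end{enumerate}

The proof has two new parts. The first is a counting estimate: a large fraction of integer coefficient vectors satisfy the upper bound in the last display. It rests on a hierarchical sketch whose length has no logarithm of the dimension. The second part converts this one-sided count into a full signing. It uses the monotonicity of one-sided constraints, and a division of the error among nearly orthogonal subspaces.

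We now discuss earlier work. For linear layers, independent sampling loses a logarithm of the dimension \cite{Rudelson}. Batson, Spielman and Srivastava \cite{BSS} removed it by giving each surviving term its own weight. Equal weights and partitions required \cite{MSS}, and the linear case of our rounding statement is due to Akemann and Weaver \cite{AW}. In the linear case these results are sharper than ours by logarithms of $\delta$. For nonlinear sums, sampling and chaining give weighted sparsifiers with logarithmic losses \cite{JLLS,LZ}. Reis and Rothvoss \cite{RR} recently obtained weighted $\ell_1$ sparsifiers of linear size, which bear on ReLU layers with one output. Equal-weight discretization of scalar $L_p$ norms, $0<p\le2$, is obtained in \cite{Lp}. These two results are the closest to ours. They concern sums $\sum_i|\langle w_i,x\rangle|^p$, whereas a layer with many outputs leads to sums $\sum_i\langle v_i,u\rangle\varphi(\langle w_i,x\rangle)$ in which both $u$ and $x$ vary. In the pruning literature, \cite{Mussay} gives worst-case bounds through weighted coresets, and \cite{WWZ} gives width-independent compression under analyticity assumptions. We know of no earlier dimension-free partition theorem for nonlinear layers.

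Several of our tools come from elsewhere. Lemma~\ref{lem:shift}, which extracts signs from a nearly shift-invariant distribution, is the principle behind the solution of the Koml\'os conjecture by Guo, Fang and Lu \cite{GFL}. We use the formulation and proof of Karingula and Lovett \cite{KL}. Akbas and Sra \cite{AS} applied that principle to the linear Kadison--Singer problem. The plan of first estimating the probability of a one-sided bound appears in \cite{RR}. Our sketch combines max-stability \cite{Andoni}, hashing \cite{CCF} and Maurey's sampling argument \cite{Pisier}, and an integration along a regularization path is also used in \cite{Lp}.

The paper is arranged as follows. Section~\ref{sec:not} fixes notation. Sections~\ref{sec:mlp} and~\ref{sec:cnn} formulate the problem and state the results for MLPs and CNNs. Section~\ref{sec:prelim} collects auxiliary lemmas, and Section~\ref{sec:ks} proves the nonlinear Kadison--Singer theorem. Section~\ref{sec:proofs} deduces the pruning bounds, first for two layers and then for deep networks.

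\section{Notation}\label{sec:not}

We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a_+=a\vee0$. Scalar functions and inequalities act entrywise on vectors. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, the largest absolute entry is $\|\cdot\|_\infty$, and the number of nonzero entries is $\|\cdot\|_0$. For $S\subset[n]$, the vector $\one_S$ is its indicator, $\one=\one_{[n]}$, and $P_S=\diag(\one_S)$. Logarithms are natural.

A \emph{dilation} of a function $g$ is $t\mapsto\kappa g(t/\kappa)$ with $\kappa>0$. A function equal to all its dilations is \emph{homogeneous}; ReLU is an example. For $\T\subset\R^n$ we put $\Rad(\T)=\E\sup_{T\in\T}\langle\varepsilon,T\rangle$, where $\varepsilon$ is uniform on $\{\pm1\}^n$. For a finitely supported distribution $P$, we denote its mean by $\mu(P)$ and set
\[
\Delta(P,u)=\frac12\sum_x|P(x+u)-P(x)|.
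\]
Let $\Omega=\{-6,-5,\dots,6\}$. A nonempty set $U\subset\Omega^n$ is a \emph{down-set} if $x\in U$, $x'\in\Omega^n$ and $x'\le x$ imply $x'\in U$. We identify $U$ with the uniform distribution on it.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on the parameters $k,\beta,C_0$ of Definition~\ref{def:adm}, and are absolute in all statements about networks. Finally, for a sufficiently small absolute constant $c_*>0$, let
\[
h_\beta(\delta)=\delta^{1/\beta}\log^3(2/\delta),\qquad
\delta_\beta(\xi)=c_*\Big(\frac{\xi}{\log^3(2/\xi)}\Big)^{\beta}.
\]

\section{Structured Pruning of Multilayer Perceptrons}\label{sec:mlp}

\subsection{Problem Formulation}

Consider the network
\[
\Phi(x)=\varphi_m(W_m\varphi_{m-1}(\cdots\varphi_1(W_1x))),\qquad W_\ell\in\R^{n_{\ell+1}\times n_\ell}.
\]
Let $\B\subset[m-1]$ satisfy $\B\cap(\B+1)=\emptyset$. Each $\ell\in\B$ marks a bottleneck $(W_\ell,W_{\ell+1})$ with $n_{\ell+1}$ hidden neurons. Given $p\in(0,1)$ and sets $S_\ell\subset[n_{\ell+1}]$, the pruned network $\hat\Phi$ has weights
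\begin{equation}\label{eq:mask}
\hat W_\ell=P_{S_\ell}W_\ell,\qquad \hat W_{\ell+1}=p^{-1}W_{\ell+1}P_{S_\ell}\qquad(\ell\in\B),
\end{equation}
and agrees with $\Phi$ in all other respects.

\begin{problem}\label{prob:1}
For which ratios of widths are there sets $S_\ell$ of density about $p$ such that $\hat\Phi(x)$ is close to $\Phi(x)$ for every input $x$?
\end{problem}

As in \cite{EGM}, the question is one of existence. We do not give an efficient algorithm.

\subsection{Description of the Construction}

The sets $S_\ell$ are found by repeated splitting, and each split is built from signings of the neurons. A signing is obtained in three steps.
\begin{enumerate}
\item We write the error as a difference of sums of squares and impose only upper bounds on those sums. The coefficient vectors in $\Omega^n$ that obey these bounds form a down-set. We show that it is large, so that its mean is close to zero in most coordinates.
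\item We mix products of such down-sets to obtain a distribution whose mean is close to zero in every coordinate. By monotonicity, this distribution changes little under a unit shift of any coordinate.
\item We shift two copies of the distribution in opposite directions. This yields signs that satisfy the upper and lower bounds together.
\end{enumerate}

\subsection{Main Results}

The following is the assumption of \cite{EGM} with the smoothness and data conditions removed.

\begin{assumption}\label{ass:1}
Each $\varphi_\ell$ is $1$-Lipschitz with $\varphi_\ell(0)=0$. For $\ell\in\B$ it applies one scalar function entrywise. For all $\ell$,
\[
\|W_\ell\|\le c_1,\qquad \|W_\ell\|_\infty\le\frac{c_2}{\sqrt{n_\ell\vee n_{\ell+1}}}.
\]
\end{assumption}

\begin{proposition}\label{prop:deep}
Suppose Assumption~\ref{ass:1} holds, and let $p,\xi\in(0,1)$. Take $\beta=3$, or take $\beta=2$ if $\varphi_\ell$ is homogeneous for all $\ell\in\B$. Assume that
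\begin{equation}\label{eq:ratio}
\forall\ell\in\B,\qquad \Big(1\vee\frac{c_2^2}{c_1^2}\Big)\frac{n_\ell\vee n_{\ell+2}}{n_{\ell+1}}\le p\,\delta_\beta(\xi).
\end{equation}
Then for each $\ell\in\B$ there are $\lfloor1/p\rfloor$ disjoint subsets of $[n_{\ell+1}]$, each of size at most $(1+\xi)pn_{\ell+1}$, with the following property. Whichever of them is chosen as $S_\ell$ in each layer, the network \eqref{eq:mask} satisfies
\begin{align}
\|\hat\Phi(x)-\Phi(x)\|&\le\big((1+\xi)^{|\B|}-1\big)c_1^m\|x\| &&\text{for all }x\in\R^{n_1},\label{eq:deep}\\
\|\hat W_\ell\|\,\|\hat W_{\ell+1}\|&\le(1+\xi)c_1^2&&\text{for all }\ell\in\B.\label{eq:spec}
\end{align}
When $\beta=3$, the subsets can be chosen independently of the activations.
\end{proposition}

Minkowski's inequality turns \eqref{eq:deep} into a bound on the loss $\mathcal L(\Phi;\mathcal D)=\E_{(x,y)\sim\mathcal D}\|\Phi(x)-y\|^2$.

\begin{corollary}
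Each of the networks in Proposition~\ref{prop:deep} satisfies
\[
\sqrt{\mathcal L(\hat\Phi;\mathcal D)}\le\sqrt{\mathcal L(\Phi;\mathcal D)}+\big((1+\xi)^{|\B|}-1\big)c_1^m
\]
simultaneously for all distributions $\mathcal D$ with $\|x\|\le1$ almost surely.
\end{corollary}

Condition \eqref{eq:ratio} involves neither the dimension nor the position of the layer. It does ask that both neighboring layers be narrow, and in this respect it is stronger than the conditions of \cite{EGM}. Some such requirement is inherent in worst-case error: if fewer than $n_\ell$ neurons survive, then $\hat W_\ell$ has a kernel.

Proposition~\ref{prop:deep} follows from a statement about one bottleneck. There the entrywise bound is replaced by a bound on the size of each neuron.

\begin{proposition}\label{prop:block}
Let $W_1$ have rows $w_1,\dots,w_n$ and let $W_2$ have columns $v_1,\dots,v_n$. Suppose that $\sigma_1,\sigma_2>0$ and $\delta\ge1/n$ satisfy
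\[
\|W_1\|\le\sigma_1,\quad\|W_2\|\le\sigma_2,\quad\|w_i\|^2\le\delta\sigma_1^2,\quad\|v_i\|^2\le\delta\sigma_2^2\quad(i\in[n]).
\]
Let $\mathcal A$ be the set of all $1$-Lipschitz $\varphi:\R\to\R$ with $\varphi(0)=0$, and let $\beta=3$. Alternatively, let $\mathcal A$ consist of one homogeneous such function, and let $\beta=2$. Let $p,\xi\in(0,1)$.
\begin{enumerate}
\item If $\delta\le p\,\delta_\beta(\xi)$, there are $\lfloor1/p\rfloor$ disjoint sets $S\subset[n]$, each satisfying
\begin{gather*}
\|p^{-1}W_2P_S\,\varphi(W_1x)-W_2\,\varphi(W_1x)\|\le\xi\sigma_1\sigma_2\|x\|\quad\text{for all }x\text{ and all }\varphi\in\mathcal A,\\
\|P_SW_1\|^2\le(1+\xi)p\sigma_1^2,\qquad\|W_2P_S\|^2\le(1+\xi)p\sigma_2^2,\qquad\big||S|-pn\big|\le\xi pn.
\end{gather*}
\item If $\delta\le\delta_\beta(\xi)$, then for every $\alpha\in[0,1]^n$ there is a set $S\subset[n]$ with
\[
\|W_2(P_S-\diag(\alpha))\,\varphi(W_1x)\|\le\xi\sigma_1\sigma_2\|x\|\quad\text{for all }x\text{ and all }\varphi\in\mathcal A.
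\]
\end{enumerate}
\end{proposition}

Biases can be included by appending a constant coordinate to $x$. We next state the theorem behind these results.

\begin{definition}\label{def:adm}
Fix $k\ge1$, $\beta\ge2$ and $C_0\ge1$. A nonempty family $\G$ of $1$-Lipschitz functions $g:\R^k\to\R_{\ge0}$ with $g(0)=0$ is \emph{admissible} if it is closed under dilations and has the following property. For each $\eta\in(0,1]$ there is $\Theta\subset\G$ with $\log|\Theta|\le C_0\eta^{2-\beta}$ such that every $g\in\G$ has some $\theta\in\Theta$ with
\begin{equation}\label{eq:net}
|g(t)-\theta(t)|\le\eta(1+\|t\|^2)\qquad\text{for all }t\in\R^k.
\end{equation}
A \emph{$\delta$-system} is a sequence $A_1,\dots,A_n\in\R^{k\times D}$ with $\sum_iA_i^\top A_i\preceq I$ and $\|A_i\|_F^2\le\delta$ for all $i$.
\end{definition}

\begin{proposition}[Nonlinear Kadison--Singer theorem]\label{prop:ks}
Let $\G$ be admissible and $\delta\in(0,1]$. For every $\delta$-system there is $s\in\{\pm1\}^n$ such that
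\[
\Big|\sum_{i=1}^ns_i\,g(A_iz)^2\Big|\le C\,h_\beta(\delta)\|z\|^2\qquad\text{for all }z\in\R^D\text{ and }g\in\G.
\]
The constant does not depend on $n$ or $D$.
\end{proposition}

Taking $k=1$, $\beta=2$ and $\G=\{|\cdot|\}$ gives Weaver's statement. The last result of this section shows that the exponent $\beta=2$ cannot be lowered and that independent masks do not suffice. By the \emph{error} of $S$ we mean $\sup_{\|x\|\le1}\|W_2(p^{-1}P_S-I)\varphi(W_1x)\|$.

\begin{proposition}\label{prop:lower}
Let $d$ be a power of two, $p\le1/2$ and $r\ge1$ an integer. There are ReLU bottlenecks with $d$ inputs, $d$ outputs and $c_1=c_2=1$ of the following two kinds.
\begin{enumerate}
\item There are $n=d^2$ hidden neurons, and every $S$ has error at least $\frac12\wedge\sqrt{d/(8pn)}$.
\item There are $n=rd$ hidden neurons, and a set that contains each neuron independently with probability $p$ has error less than $1$ with probability at most $(1-(1-p)^r)^d$.
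\end{enumerate}
\end{proposition}

We do not know whether the logarithms in $h_\beta$ are necessary, or whether $\beta=2$ holds for all Lipschitz activations.

\section{Structured Pruning of Convolutional Neural Networks}\label{sec:cnn}

\subsection{Problem Formulation}

Now let $W_\ell$ be the matrix of a convolution from $d_\ell$ to $d_{\ell+1}$ channels, with $q\times q$ kernels, unit stride and circular padding, on images of side at least $q$. For $\ell\in\B$ we keep a set $S_\ell\subset[d_{\ell+1}]$ of channels and multiply the kernels that leave them by $1/p$. We ask the question of Problem~\ref{prob:1} for this operation.

\subsection{Main Results}

\begin{proposition}\label{prop:cnn}
Suppose Assumption~\ref{ass:1} holds with the entrywise bound replaced by $\|W_\ell\|_\infty\le c_2/(q\sqrt{d_\ell\vee d_{\ell+1}})$. Let $p,\xi,\beta$ be as in Proposition~\ref{prop:deep}, and assume that
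\[
\forall\ell\in\B,\qquad\Big(1\vee\frac{c_2^2}{c_1^2}\Big)\frac{d_\ell\vee d_{\ell+2}}{d_{\ell+1}}\le p\,\delta_\beta(\xi/q^2).
\]
Then each $\ell\in\B$ has $\lfloor1/p\rfloor$ disjoint sets of at most $(1+\xi)pd_{\ell+1}$ channels such that every choice of one set per layer satisfies \eqref{eq:deep} for all images $x$.
\end{proposition}

The condition does not involve the size of the image.

\section{Preliminary Results}\label{sec:prelim}

We use five standard facts. The first four are the contraction principle, Dudley's bound, the dual Sudakov inequality and a consequence of the bounded differences inequality; see \cite{LT}. The last is Maurey's lemma \cite{Pisier}.

\begin{lemma}\label{lem:std}
\leavevmode
\begin{enumerate}
\item If $\phi_1,\dots,\phi_n:\R\to\R$ are $K$-Lipschitz, then $\Rad(\{(\phi_i(T_i))_i:T\in\T\})\le K\Rad(\T)$.
\item Let $\T\subset[0,1]^n$ be covered by $\mathcal N(u)$ Euclidean balls of radius $u$. For $0<u_0\le\sqrt n$,
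\[
\Rad(\T)\le C\Big(u_0\sqrt n+\int_{u_0}^{\sqrt n}\sqrt{\log\mathcal N(u)}\,du\Big).
\]
\item Let $N$ be a seminorm on a Euclidean space and $\Gamma$ a standard Gaussian vector. The Euclidean ball of radius $R$ is covered by at most $\exp(C(R\,\E N(\Gamma)/u)^2)$ sets of $N$-diameter at most $u$.
\item If $\T_1,\dots,\T_M\subset[0,1]^n$, then $\Rad(\bigcup_j\T_j)\le\max_j\Rad(\T_j)+C\sqrt{n\log M}$.
\item A point in the convex hull of vectors of norm at most $R$ is within $R/\sqrt M$ of an average of $M$ of them, with repetitions allowed.
\end{enumerate}
\end{lemma}

The next lemma is from \cite{GFL,KL}. We include its proof for completeness.

\begin{lemma}\label{lem:shift}
Let $P$ be a finitely supported distribution on $\R^N$, and suppose $\Delta(P,u_i)\le1/3$ for $i\in[n]$. Then there is $s\in\{\pm1\}^n$ with $\mu(P)+\frac16\sum_is_iu_i\in\conv\supp P$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $N$ at once. The case $n=0$ is clear. Put $w=u_n/2$ and define a distribution on $\R^N\times\{0,1\}$ by
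\[
P'(x,0)=\tfrac12\big(P(x+w)\vee P(x-w)\big),\qquad P'(x,1)=\tfrac12\big(P(x+w)\wedge P(x-w)\big).
\]
Its mean is $(\mu(P),b)$, where $b=(1-\Delta(P,u_n))/2\ge1/3$. Sorting a pair of numbers is a contraction in $\ell_1$, so $\Delta(P',(u_i,0))\le\Delta(P,u_i)$. By induction there are signs such that $y=\mu(P)+\frac16\sum_{i<n}s_iu_i$ satisfies $(y,b)\in\conv\supp P'$.

Write $(y,b)$ as a convex combination of points of $\supp P'$. The points $(x,1)$ have total weight $b$, and for them both $x\pm w$ lie in $\supp P$. For the points $(x,0)$, at least one of $x\pm w$ does. Hence there is $a$ with $|a|\le1-b\le2/3$ such that $y+(a+bt)w\in\conv\supp P$ for all $t\in[-1,1]$. The interval $[a-b,a+b]$ contains $1/3$ or $-1/3$, which determines $s_n$.
\end{proof}

For a down-set, the shift distance is controlled by the mean.

\begin{lemma}\label{lem:down}
Let $U\subset\Omega^n$ be a down-set, $\lambda=-\mu(U)$, and $e_i$ the $i$-th basis vector. Then
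\[
\lambda_i\ge0,\qquad\Delta(U,e_i)\le\tfrac1{13}+2\lambda_i,\qquad\|\lambda\|^2\le72\log(13^n/|U|).
\]
\end{lemma}

\begin{proof}
Draw $x$ uniformly from $U$. The line through $x$ in direction $e_i$ meets $U$ in an initial segment of $\Omega$, say of length $l$. Thus $\lambda_i=\E(13-l)/2\ge0$ and
\[
\Delta(U,e_i)=\E[1/l]\le\tfrac1{13}+\PP(l<13)\le\tfrac1{13}+2\lambda_i.
\]
By Jensen's inequality and Hoeffding's lemma, $\exp\langle y,\mu(U)\rangle\le(13^n/|U|)\exp(18\|y\|^2)$ for every $y$. Taking $y=\mu(U)/36$ gives the last claim.
\end{proof}

Fix a $\delta$-system and let $\mathcal W$ be the set of rows of the matrices $A_i$. For $r>0$, let $\pi_ry$ be the Euclidean projection of $y$ onto the polyhedron
\[
K_r=\{y\in\R^D:|\langle w,y\rangle|\le r\text{ for all }w\in\mathcal W\},
\]
and let $R_ry=y-\pi_ry$. Thus $\|A_i(y-R_ry)\|\le r\sqrt k$ for all $i$, and $R_ry=0$ for large $r$. On the span of $\mathcal W$ define the norm $\|y\|_*=\min\{\sum_w|c_w|:y=\sum_wc_ww\}$.

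\begin{lemma}\label{lem:path}
Let $z\in\R^D$ and $y=z/\sqrt E$, where $E$ is a standard exponential variable. For $0<\tau\le r\le r'$,
\begin{align}
\E\|R_ry\|_*&\le\|z\|^2/r,\label{eq:L1}\\
\E\|R_ry-R_{r'}y\|^2&\le2\|z\|^2\log(r'/r),\label{eq:L2}\\
\E\,\#\{i:\|A_iR_ry\|>\tau\}&\le C\|z\|^2\tau^{-2}\big(1+\log(r/\tau)\big).\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
First fix any vector $y$. The residual $R_ry$ lies in the normal cone of $K_r$ at $\pi_ry$. Hence $R_ry=\sum_wc_ww$ with $c_w\langle w,\pi_ry\rangle=r|c_w|$, and so $\langle R_ry,\pi_ry\rangle\ge r\|R_ry\|_*$. Also $\langle R_ry,\pi_uy\rangle\le u\|R_ry\|_*$ for every $u>0$. Therefore
\[
\tfrac12\|R_uy\|^2-\tfrac12\|R_ry\|^2\ge\langle R_ry,\pi_ry-\pi_uy\rangle\ge(r-u)\|R_ry\|_*.
\]
So $r\mapsto\frac12\|R_ry\|^2$ is convex with subgradient $-\|R_ry\|_*$. Since $\pi_ry\in K_{r'}$, we also have $\langle R_{r'}y,\pi_{r'}y-\pi_ry\rangle\ge0$. These two facts give
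\begin{equation}\label{eq:path}
\|R_ry-R_{r'}y\|^2\le\|R_ry\|^2-\|R_{r'}y\|^2=2\int_r^{r'}\|R_uy\|_*\,du\le\|y\|^2.
\end{equation}

Now let $y=z/\sqrt E$. The density of $E$ is at most $1$, and $R_r(\kappa z)=\kappa R_{r/\kappa}z$. Hence
\[
\E\|R_ry\|_*\le\int_0^\infty t^{-1/2}\|R_{r\sqrt t}\,z\|_*\,dt=\frac2r\int_0^\infty\|R_uz\|_*\,du\le\frac{\|z\|^2}r.
\]
This is \eqref{eq:L1}, and inserting it into \eqref{eq:path} gives \eqref{eq:L2}.

For \eqref{eq:L3}, put $r_0=\tau/(3\sqrt k)$. If $\|A_iR_ry\|>\tau$, then $\|A_iy\|>\tau/3$ or $\|A_i(R_{r_0}y-R_ry)\|>\tau/3$. The first event has probability at most $9\|A_iz\|^2/\tau^2$. The second holds for at most $9\|R_{r_0}y-R_ry\|^2/\tau^2$ indices. Sum over $i$ and apply \eqref{eq:L2}.
\end{proof}

\section{Proof of the Nonlinear Kadison--Singer Theorem}\label{sec:ks}

Every signing has error at most $\|z\|^2$, so we assume throughout that $\delta$ is smaller than a suitable constant. Put $\eta=\delta^{1/\beta}\ge\sqrt\delta$, and let $\Theta$ be the corresponding set in Definition~\ref{def:adm}. Then
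\begin{equation}\label{eq:types}
\delta\log|\Theta|\le C_0\eta^2.
\end{equation}
For a $\delta$-system define
\[
\F=\conv\big\{(g(A_iz)^2)_{i\in[n]}:g\in\G,\ \|z\|\le1\big\}.
\]
This set contains $0$, and its elements are nonnegative with sum at most $1$. Since $\G$ is closed under dilations, $(g(A_iz)^2)_i\in\|z\|^2\F$ for every $z$.

\subsection{A Rademacher Bound}

\begin{proposition}\label{prop:rad}
Let $L=\lceil\delta^{-2}\rceil$, $n\ge L^3$ and $\rho=\delta n$. Then
\[
\Rad(\{f\wedge1:f\in\rho\F\})\le C\eta\rho\log^2L.
\]
\end{proposition}

An element of $\rho\F$ may involve arbitrarily many inputs $z$. We replace the sum over inputs by a random maximum, and recover that maximum from a short sketch. We will use $n/L\le\delta\rho\le\eta\rho$ and $\rho\le n$ without comment.

\begin{proof}
Fix $f\in\rho\F$. Absorbing the convex weights into dilations, write $f_i=\sum_ag_a(A_iz_a)^2$, where the sum is finite, $g_a\in\G$ and $\sum_a\|z_a\|^2\le\rho$.

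\medskip\noindent\textbf{Step 1. From sums to maxima.}
Let $E_a$ be independent standard exponential variables, and put
\[
y_a=z_a/\sqrt{E_a},\qquad Z_i=\max_ag_a(A_iz_a)/\sqrt{E_a}.
\]
Then $\PP(Z_i\le u)=\exp(-f_i/u^2)$. With $\psi(u)=1\wedge(u-1)_+$, we obtain
\[
\E\psi(Z_i)=\chi(f_i),\qquad\chi(t)=\int_1^2(1-e^{-t/u^2})\,du.
\]
The function $\chi$ is increasing, and $\chi'\ge1/(2e)$ on $[0,1]$. So $t\wedge1$ is a $2e$-Lipschitz function of $\chi(t)$. By Lemma~\ref{lem:std}(1), it suffices to bound $\Rad(\chi(\rho\F))$.

The term $g_a(A_iz_a)/\sqrt{E_a}$ is a dilation of $g_a$ evaluated at $A_iy_a$. Let $\theta_a\in\Theta$ approximate this dilation as in \eqref{eq:net}. Put
\[
Z_i'=\max_a\theta_a(A_iy_a),\qquad\bar Z_i=\max_a\|A_iy_a\|.
\]
Both $Z_i$ and $Z_i'$ are at most $\bar Z_i$, so $|\psi(Z_i)-\psi(Z_i')|\le(1\wedge2\eta\bar Z_i^2)1_{\bar Z_i>1}$. A union bound gives
\begin{equation}\label{eq:tail}
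\sum_i\PP(\bar Z_i^2>u)\le\rho/u.
\end{equation}
Integrating this tail, we find
\begin{equation}\label{eq:typeerr}
\E\|\psi(Z)-\psi(Z')\|_1\le2\eta\rho\big(1+\log(1/\eta)\big)\le C\eta\rho\log L.
\end{equation}

\medskip\noindent\textbf{Step 2. The sketch.}
Let $r_1=1/L$ and $r_j=L^{3j}$ for $j\ge2$. For $j\ge1$ put
\[
\tau_j=L^{-j},\qquad u_a^j=R_{r_j}y_a,\qquad b_a^j=u_a^j-u_a^{j+1}.
\]
By \eqref{eq:L2},
\begin{equation}\label{eq:band}
\E\sum_a\|b_a^j\|^2\le14\rho\log L.
\end{equation}
Let $B=L^{21}$ and $\V_j=\Theta\times[B]^j$. We regard $\V_j$ as level $j$ of a forest, in which the children of a node are its extensions by one symbol. The first entry of a node $\nu$ is denoted by $\theta_\nu$. Give each $a$ an independent uniform string in $[B]^{\mathbb N}$, and let $\nu_j(a)\in\V_j$ consist of $\theta_a$ and the first $j$ symbols. Define
\[
Y_\nu=\sum_{a:\,\theta_a=\theta_\nu}\big(1_{\nu_j(a)=\nu}-B^{-j}\big)b_a^j\qquad(\nu\in\V_j).
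\]
Given the exponential variables, the summands are independent and centered. So the first level $Y=(Y_\nu)_{\nu\in\V_1}$ satisfies
\begin{equation}\label{eq:Y}
\E\|Y\|^2=\E\sum_{\nu\in\V_1}\|Y_\nu\|^2\le14\rho\log L.
\end{equation}
We keep this level exactly, setting $\hat Y_\nu=Y_\nu$ for $\nu\in\V_1$, and we discretize the others.

For $j\ge2$, \eqref{eq:L1} gives $\E\sum_{\nu\in\V_j}\|Y_\nu\|_*\le2\E\sum_a\|b_a^j\|_*\le4nL^{-3j}$. Hence, except with probability $4L^{-j}$,
\begin{equation}\label{eq:atomic}
\sum_{\nu\in\V_j}\|Y_\nu\|_*\le nL^{-2j}.
\end{equation}
In that case the array $(Y_\nu)_{\nu\in\V_j}$ is a convex combination of arrays whose only nonzero entry is $\pm nL^{-2j}w$ with $w\in\mathcal W$. There are at most $2kn|\V_j|$ of these, and $\|w\|^2\le\delta$. Let $m_j=n\delta L^{-j}$. If $m_j>1$, apply Lemma~\ref{lem:std}(5) with $M=\lceil m_j\rceil$. If $m_j\le1$, take the zero array. Either way we obtain $(\hat Y_\nu)_{\nu\in\V_j}$ with
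\begin{equation}\label{eq:maurey}
\sum_{\nu\in\V_j}\|Y_\nu-\hat Y_\nu\|^2\le nL^{-3j}.
\end{equation}
If \eqref{eq:atomic} fails, set $\hat Y_\nu=0$ on $\V_j$.

Call the collection of all $\hat Y_\nu$ at levels $j\ge2$ the \emph{code}. There are at most $(e(1+N/M))^M$ multisets of size $M$ drawn from $N$ objects. So the code lies in a finite set $\mathcal C$, independent of $f$, with
\begin{equation}\label{eq:codes}
\log|\mathcal C|\le C\sum_{j\ge2}n\delta L^{-j}\big(j\log L+\log|\Theta|\big)\le Cn/L^2,
\end{equation}
where we used \eqref{eq:types} and $\delta\log L\le C$.

\medskip\noindent\textbf{Step 3. Most coordinates see little interference.}
Let
\[
\HH_{ij}=\{a:\|A_iu_a^{j+1}\|>\tau_{j+1}\ \text{ or }\ \|A_ib_a^j\|>\tau_j^4\}.
\]
Note that
\begin{equation}\label{eq:light}
a\notin\HH_{ij}\quad\Longrightarrow\quad\|A_iu_a^j\|\le\tau_{j+1}+\tau_j^4\le\tau_j.
\end{equation}
Call $i$ \emph{good at level $j$} if $\nu_j$ is injective on $\HH_{ij}$ and
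\begin{equation}\label{eq:good}
\Big\|A_i\hat Y_\nu-\sum_{a\in\HH_{ij}:\,\nu_j(a)=\nu}A_ib_a^j\Big\|\le2\tau_j\qquad\text{for all }\nu\in\V_j.
\end{equation}
We claim that the expected number of indices that are not good at level $j$ is at most $CnL^{-j}$.

Put $Q_i=\sum_a\|A_ib_a^j\|^2$ and $N_i=\#\{a:\|A_iu_a^{j+1}\|>\tau_{j+1}\}$. By \eqref{eq:band} and \eqref{eq:L3},
\[
\E\sum_iQ_i\le14n\log L,\qquad\E\sum_iN_i\le CnL^{2j+2}j\log L.
\]
By Markov's inequality, the expected number of $i$ with $Q_i>L^{2j}$ or $N_i>L^{6j}$ is at most $CnL^{-j}$.

Condition on the exponential variables and take any other $i$. Then $|\HH_{ij}|\le2L^{10j}$, so injectivity fails with probability at most $2L^{20j}B^{-j}=2L^{-j}$. Next, write
\[
A_iY_\nu-\sum_{a\in\HH_{ij}:\,\nu_j(a)=\nu}A_ib_a^j=\zeta_\nu-B^{-j}\sum_{a\in\HH_{ij}:\,\theta_a=\theta_\nu}A_ib_a^j,
\]
where $\zeta_\nu$ is the contribution to $A_iY_\nu$ of the indices $a\notin\HH_{ij}$. The last term has norm at most $B^{-j}\sqrt{|\HH_{ij}|Q_i}\le\tau_j/2$. Independent centered vectors satisfy $\E\|\sum_aX_a\|^4\le3(\sum_a\E\|X_a\|^2)^2+\sum_a\E\|X_a\|^4$. Therefore
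\[
\sum_{\nu\in\V_j}\E\|\zeta_\nu\|^4\le3Q_i^2B^{-j}+\tau_j^8Q_i\le4L^{-6j},
\]
and $\max_\nu\|\zeta_\nu\|>\tau_j/2$ has probability at most $64L^{-2j}$.

It remains to replace $Y_\nu$ by $\hat Y_\nu$ when $j\ge2$. Under \eqref{eq:maurey}, at most $nL^{-j}$ indices have $\max_\nu\|A_i(Y_\nu-\hat Y_\nu)\|>\tau_j$. The failure of \eqref{eq:atomic} adds at most $4nL^{-j}$ indices in expectation. This proves the claim.

Call $i$ \emph{good} if it is good at every level. Summing over $j$, the expected number of indices that are not good is at most $Cn/L$.

\medskip\noindent\textbf{Step 4. Decoding.}
Codes vanish beyond some level, and there we set $X_{i\nu}=0$. Working towards the roots, define
\[
X_{i\nu}=A_i\hat Y_\nu+\sum_{\nu'\text{ child of }\nu}X_{i\nu'}\,1_{\|X_{i\nu'}\|>4\tau_{j+1}}\qquad(\nu\in\V_j).
\]
We say that a child \emph{survives} if its indicator equals $1$. We claim that for good $i$ and $\nu\in\V_j$,
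\begin{equation}\label{eq:inv}
\begin{cases}
\|X_{i\nu}-A_iu_a^j\|\le3\tau_j&\text{if }\nu=\nu_j(a)\text{ with }a\in\HH_{ij},\\
\|X_{i\nu}\|\le2\tau_j&\text{if }\nu\notin\nu_j(\HH_{ij}).
\end{cases}
\end{equation}
This holds for large $j$, where everything vanishes. Suppose it holds at level $j+1$. A surviving child must then have the form $\nu_{j+1}(a)$ with $a\in\HH_{i,j+1}$ and $\|A_iu_a^{j+1}\|>\tau_{j+1}$. Such an $a$ belongs to $\HH_{ij}$. So if $\nu\notin\nu_j(\HH_{ij})$, no child survives, and \eqref{eq:good} gives the second case.

Now let $\nu=\nu_j(a)$ with $a\in\HH_{ij}$. By injectivity, a surviving child can arise only from this $a$. If there is one, its value is within $3\tau_{j+1}$ of $A_iu_a^{j+1}$. If there is none, then $\|A_iu_a^{j+1}\|\le7\tau_{j+1}$: this follows from \eqref{eq:inv} when $a\in\HH_{i,j+1}$, and from \eqref{eq:light} otherwise. Since $7\tau_{j+1}\le\tau_j$ and $u_a^j=b_a^j+u_a^{j+1}$, the first case follows from \eqref{eq:good}.

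Define
\[
\tilde Z_i=\max_{\nu\in\V_1}\theta_\nu(X_{i\nu}),\qquad T=\psi(\tilde Z)\in[0,1]^n.
\]
Recall that $\|A_i(y_a-u_a^1)\|\le\sqrt k/L$. By \eqref{eq:light} and \eqref{eq:inv} at level $1$, every good $i$ has $|\tilde Z_i-Z_i'|\le(3+\sqrt k)/L$. In particular, a good $i$ with $T_i>0$ has $\bar Z_i>1/2$. Together with \eqref{eq:tail}, \eqref{eq:typeerr} and Step 3, this gives
\begin{equation}\label{eq:T}
\|\E T-\chi(f)\|_1\le C\eta\rho\log L,\qquad\E\|T\|_0\le C\rho.
\end{equation}

\medskip\noindent\textbf{Step 5. Complexity of the decoded vectors.}
The vector $T=T(Y,\mathsf c)$ is a function of the first level $Y$ and the code $\mathsf c\in\mathcal C$. This function does not depend on $f$, and
\[
|T_i(Y,\mathsf c)-T_i(Y',\mathsf c)|\le\max_{\nu\in\V_1}\|A_i(Y_\nu-Y'_\nu)\|.
\]
For integers $l\ge0$, put $\rho_l=2^l\rho$ and
\[
\T_{l,\mathsf c}=\{T(Y,\mathsf c):\|Y\|^2\le\rho_l\log L,\ \|T(Y,\mathsf c)\|_0\le\rho_l\}.
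\]
Let $\omega=\log L\ge2$. By H\"older's inequality, two elements of $\T_{l,\mathsf c}$ are at Euclidean distance at most $N(Y-Y')$, where
\[
N(Y)=(2\rho_l)^{1/2-1/\omega}\Big(\sum_i\max_{\nu\in\V_1}\|A_iY_\nu\|^\omega\Big)^{1/\omega}.
\]
For a standard Gaussian array $\Gamma$, each $\|A_i\Gamma_\nu\|$ is subgaussian at scale $\sqrt\delta$. Also $(n/\rho_l)^{1/\omega}\le L^{1/\omega}=e$. Using \eqref{eq:types},
\[
\E N(\Gamma)\le C\sqrt{\rho_l\,\delta\,(\omega+\log|\V_1|)}\le C\eta\sqrt{\rho_l\log L}.
\]
Lemma~\ref{lem:std}(3) gives $\sqrt{\log\mathcal N(u)}\le C\eta\rho_l(\log L)/u$ for $\T_{l,\mathsf c}$. Lemma~\ref{lem:std}(2) with $u_0=\sqrt n/L$ then gives $\Rad(\T_{l,\mathsf c})\le C\eta\rho_l\log^2L$.

Let $\T=\{0\}\cup\bigcup_{l,\mathsf c}2^{-l}\T_{l,\mathsf c}$. The sets with $2^l>L$, together with $0$, lie in $[0,1/L]^n$, whose Rademacher complexity is at most $n/L$. By \eqref{eq:codes} and $n\ge L^3$, there are at most $\exp(Cn/L^2)$ other sets. So Lemma~\ref{lem:std}(4) yields
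\[
\Rad(\T)\le C\eta\rho\log^2L.
\]

Finally, for the random vector $T$ built from $f$, let $l$ be the least index with $T\in\T_{l,\mathsf c}$. By \eqref{eq:Y} and \eqref{eq:T}, $\E2^l\le C$. Hence, for every $\varepsilon\in\{\pm1\}^n$,
\[
\langle\varepsilon,\chi(f)\rangle\le\E\langle\varepsilon,T\rangle+C\eta\rho\log L\le C\sup_{T'\in\T}\langle\varepsilon,T'\rangle+C\eta\rho\log L.
\]
The right side does not depend on $f$. Taking the supremum over $f$ and averaging over $\varepsilon$ completes the proof.
\end{proof}

\subsection{Counting One-Sided Solutions}

\begin{proposition}\label{prop:count}
Let $\gamma=C_1\eta\log^2(1/\delta)$ for a sufficiently large constant $C_1$. For every $\delta$-system, of any length $n$, the set
\[
U=\{x\in\Omega^n:\langle x,f\rangle\le\gamma\text{ for all }f\in\F\}
\]
is a down-set with $|U|\ge13^n(12e/\delta)^{-\delta n}$ and $\|\mu(U)\|_1\le\gamma n$.
\end{proposition}

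\begin{proof}
The set $U$ contains $0$, and it is a down-set because $\F\subset\R^n_{\ge0}$. First assume $n\ge L^3$, and draw $x$ uniformly from $\Omega^n$. Its coordinates are symmetric and bounded by $6$. By Lemma~\ref{lem:std}(1), Proposition~\ref{prop:rad} and Markov's inequality, with probability at least $1/2$,
\[
\sup_{f\in\rho\F}\langle x,f\wedge1\rangle\le\gamma\rho/2.
\]
For such an $x$, the minimax theorem gives
\begin{align*}
\min_{0\le y\le x+6\cdot\one}\ \sup_{f\in\rho\F}\big(\langle\one,y\rangle+\langle x-y,f\rangle\big)
&=\sup_{f\in\rho\F}\sum_i\big(x_if_i-(x_i+6)(f_i-1)_+\big)\\
&\le\sup_{f\in\rho\F}\langle x,f\wedge1\rangle\le\gamma\rho/2.
\end{align*}
Since $0\in\F$, a minimizer $y$ satisfies both $\|y\|_1\le\gamma\rho/2$ and $\sup_{f\in\F}\langle x-y,f\rangle\le\gamma/2$. At most $\rho$ coordinates have $y_i>\gamma/2$. Let $x'$ be obtained from $x$ by setting those coordinates to $-6$. Then $x'\le x-y+(\gamma/2)\one$, so $x'\in U$.

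Each $x'$ arises from at most $\sum_{j\le\rho}\binom nj12^j\le(12e/\delta)^{\delta n}$ vectors $x$. Hence
\begin{equation}\label{eq:half}
|U|\ge\tfrac12\,13^n(12e/\delta)^{-\delta n}.
\end{equation}

Now let $n\ge1$ be arbitrary, and place $M$ copies of the system on orthogonal spaces. The result is a $\delta$-system of length $Mn$. Restricting $z$ to one copy at a time shows that its down-set is contained in $U^M$. Apply \eqref{eq:half} to it, take $M$-th roots, and let $M\to\infty$. This gives the stated bound on $|U|$. By Lemma~\ref{lem:down},
\[
\|\mu(U)\|_1\le\sqrt n\,\|\mu(U)\|\le n\sqrt{72\,\delta\log(12e/\delta)}\le\gamma n.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:ks}}

Proposition~\ref{prop:count} controls the mean on average over the coordinates, but Lemma~\ref{lem:shift} needs control of every coordinate. The next statement provides the missing weighted version. From here on, $\gamma$ denotes the value in Proposition~\ref{prop:count} for $2\delta$-systems, and we may assume $6\delta\le\gamma\le1/120$. Put
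\[
J=\lceil\log_2(2k/\delta^2)\rceil,\qquad K=\{x\in\R^n:\langle x,f\rangle\le(J+3)\gamma\text{ for all }f\in\F\}.
\]

\begin{proposition}\label{prop:weights}
For every $\alpha\in\R^n_{\ge0}$ there is a down-set $U\subset\Omega^n\cap K$ with $-\langle\alpha,\mu(U)\rangle\le4\gamma\|\alpha\|_1$.
\end{proposition}

\begin{proof}
Order the indices so that $\alpha_1\ge\dots\ge\alpha_n$. For $0\le j\le\log_2n$, let $I_j=\{i\in[n]:2^j\le i<2^{j+1}\}$. Let $\Pi_j$ be the orthogonal projection onto the span of the rows of the $A_i$ with $i<2^{j+1}$, and let $\Pi_j=0$ for $j<0$. Define
\[
M_j=\sum_{i\in I_j}A_i^\top A_i,\qquad G_j=M_j+(\Pi_j-\Pi_{j-J})+2^{-j}I.
\]
The positive definite matrix $G_j$ is the share of the error allotted to $I_j$. The projections telescope, so
\begin{equation}\label{eq:budget}
\sum_jG_j\preceq(J+3)I.
\end{equation}

We show that most $A_i$ with $i\in I_j$ are small relative to $G_j$. Write
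\[
G_j^{-1}=(G_j+\Pi_{j-J})^{-1}+H_j.
\]
Then $0\preceq H_j\preceq G_j^{-1}$, and $\operatorname{rank}H_j\le\operatorname{rank}\Pi_{j-J}\le k2^{j+1-J}\le\delta^22^j$. Consequently
\[
\sum_{i\in I_j}\tr(A_iH_jA_i^\top)=\tr(H_jM_j)\le\tr(H_jG_j)\le\delta^22^j.
\]
Let $I_j'$ be the set of $i\in I_j$ with $\tr(A_iH_jA_i^\top)\le\delta$, so that $|I_j\setminus I_j'|\le\delta2^j$. We have $G_j+\Pi_{j-J}\succeq\Pi_j+2^{-j}I$, and for $i\in I_j$ the rows of $A_i$ lie in the range of $\Pi_j$. Therefore
\[
\|A_iG_j^{-1/2}\|_F^2\le\|A_i\|_F^2+\delta\le2\delta\qquad(i\in I_j').
\]
Since $M_j\preceq G_j$, the matrices $A_iG_j^{-1/2}$, $i\in I_j'$, form a $2\delta$-system. Proposition~\ref{prop:count} gives a down-set $U_j\subset\Omega^{I_j'}$ with $\|\mu(U_j)\|_1\le\gamma2^j$ whose elements satisfy
\begin{equation}\label{eq:level}
\sum_{i\in I_j'}x_i\,g(A_iz)^2\le\gamma\,z^\top G_jz\qquad\text{for all }z\text{ and all }g\in\G.
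\end{equation}

Let $U$ be the product of the sets $U_j$, with all remaining coordinates fixed at $-6$. This is a down-set, and $U\subset K$ by \eqref{eq:budget} and \eqref{eq:level}. The vector $\lambda=-\mu(U)\ge0$ satisfies $\sum_{i\in I_j}\lambda_i\le(\gamma+6\delta)2^j\le2\gamma2^j$. Hence $\sum_{i\le l}\lambda_i\le4\gamma l$ for every $l\in[n]$. As $\alpha$ is nonincreasing, summation by parts gives $\langle\alpha,\lambda\rangle\le4\gamma\|\alpha\|_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ks}]
There are finitely many down-sets in $\Omega^n\cap K$. By Proposition~\ref{prop:weights} and the minimax theorem, some mixture $P$ of their uniform distributions satisfies $-\mu(P)\le4\gamma\one$. The function $\Delta(\cdot,e_i)$ is convex, so Lemma~\ref{lem:down} gives
\[
\Delta(P,e_i)\le\tfrac1{13}+8\gamma\le\tfrac16\qquad\text{for all }i.
\]
Thus $\Delta(P\otimes P,(e_i,-e_i))\le1/3$. Lemma~\ref{lem:shift}, applied to $P\otimes P$, gives $s\in\{\pm1\}^n$ such that both $\mu(P)+s/6$ and $\mu(P)-s/6$ lie in $\conv\supp P\subset K$. For every $f\in\F$ we conclude that
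\[
|\langle s,f\rangle|\le6\big((J+3)\gamma-\langle\mu(P),f\rangle\big)\le6(J+7)\gamma\le C\,h_\beta(\delta).\qedhere
\]
\end{proof}

\section{Proofs for Structured Pruning}\label{sec:proofs}

\subsection{Two-Layer Perceptron}

\begin{proof}[Proof of Proposition \ref{prop:block}]
For $z=(u,x,z_0)$ with $z_0\in\R$, define
\[
A_iz=\big(\langle v_i,u\rangle/\sigma_2,\ \langle w_i,x\rangle/\sigma_1,\ z_0/\sqrt n\big)\in\R^3.
\]
These matrices form a $3\delta$-system. Let $\G$ consist of $t\mapsto\|t\|$ and the functions
\[
g_\varphi^\pm(t)=|t_1\pm\varphi(t_2)|/\sqrt2\qquad(\varphi\in\mathcal A).
\]
They are $1$-Lipschitz, and $\G$ is closed under dilations because $\mathcal A$ is.

We check the covering condition. In the homogeneous case $|\G|\le3$, so $\G$ is admissible with $\beta=2$. In the general case, the $1$-Lipschitz functions on $[-R,R]$ that vanish at $0$ can be divided into at most $\exp(CR/a)$ classes of uniform diameter at most $a$ \cite{KT}. Use this with $R=2^j$ and $a=\eta4^{j-1}$ for each $j\ge0$, and take the common refinement. This divides $\mathcal A$ into at most $\exp(C/\eta)$ classes, within which $|\varphi(t)-\tilde\varphi(t)|\le\eta(1+t^2)$. So $\G$ is admissible with $\beta=3$.

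Write $\|y\|_\F=\sup_{f\in\F}|\langle y,f\rangle|$. We have $t_1\varphi(t_2)=\frac12(g^+_\varphi(t)^2-g^-_\varphi(t)^2)$. Apply this to the dilation $t\mapsto\varphi(\sigma_1t)/\sigma_1$, with $z_0=0$, and maximize over $u$ with $\|u\|=\|x\|$. We obtain
\begin{equation}\label{eq:polar}
\|W_2\diag(y)\,\varphi(W_1x)\|\le2\|y\|_\F\,\sigma_1\sigma_2\|x\|\qquad(\varphi\in\mathcal A).
\end{equation}
We will also use two elementary bounds. For $a,t\in(0,1]$ we have $h_\beta(at)\le Ca^{1/(2\beta)}h_\beta(t)$. It follows that $h_\beta(t)\le Cc_*^{1/(2\beta)}\xi$ whenever $t\le\delta_\beta(\xi)$.

\medskip\noindent\textbf{Rounding.}
Suppose $\sum_{i\in S}A_i^\top A_i\preceq2\kappa I$, where $\kappa\ge2\delta$. Apply Proposition~\ref{prop:ks} to the matrices $A_i/\sqrt{2\kappa}$. It shows that every subset of $S$ has a signing of $\F$-norm at most $H=C\kappa\,h_\beta(\delta/\kappa)$. We deduce, as in \cite{LSV}, that
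\begin{equation}\label{eq:round}
\text{every }\alpha\in[0,1]^S\text{ has some }S'\subset S\text{ with }\|\one_{S'}-\alpha\|_\F\le H.
\end{equation}
Indeed, suppose the entries of $\alpha$ are multiples of $2^{-j}$ with $j\ge1$. Sign the entries that are odd multiples, and add $2^{-j}$ times the signing. All entries are now multiples of $2^{1-j}$ in $[0,1]$, at a cost of at most $2^{-j}H$. Repeating this proves \eqref{eq:round} for dyadic $\alpha$, and the general case follows by taking a limit. With $S=[n]$ and $\kappa=1$, \eqref{eq:round} and \eqref{eq:polar} prove the second claim.

\medskip\noindent\textbf{Splitting.}
We assign to each set $S$ below a nominal mass $\kappa\ge p$, and put $e(S)=\|\kappa^{-1}\one_S-\one\|_\F$. The set $[n]$ has mass $1$ and $e([n])=0$. Suppose $e(S)\le1$. Since $\G$ contains the norm, $\sum_{i\in S}A_i^\top A_i\preceq2\kappa I$. Applying \eqref{eq:round} to $\alpha=a\one_S$ splits $S$ into two parts, to which we assign masses $a\kappa$ and $(1-a)\kappa$. A part $S'$ of mass at least $\kappa/3$ satisfies
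\begin{equation}\label{eq:step}
e(S')\le e(S)+C\,h_\beta(\delta/\kappa).
\end{equation}

First extract from $[n]$ a set of mass $\lfloor1/p\rfloor p\ge1/2$. Then repeatedly split each set of mass $jp$, $j\ge2$, into sets of masses $\lfloor j/2\rfloor p$ and $\lceil j/2\rceil p$. We end with $\lfloor1/p\rfloor$ disjoint sets of mass $p$. After the first step, masses decrease along each branch by factors in $[1/3,2/3]$. So the increments in \eqref{eq:step} along a branch add up to at most
\[
C\,h_\beta(\delta/p)\sum_{j\ge0}(2/3)^{j/(2\beta)}\le\xi/2,
\]
provided $c_*$ is small enough. By induction, this also justifies the hypothesis $e(S)\le1$ at each step.

Each final set thus has $\|p^{-1}\one_S-\one\|_\F\le\xi/2$. The error bound follows from \eqref{eq:polar}. The bounds on $\|W_2P_S\|$, $\|P_SW_1\|$ and $|S|$ follow by taking $g(t)=\|t\|$ and $z=(u,0,0)$, $(0,x,0)$ and $(0,0,1)$ respectively.
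\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $u_1,\dots,u_d$ be an orthonormal Hadamard basis of $\R^d$. In both constructions the matrices have operator norm $1$ and entries $\pm n^{-1/2}$.

For the first, index the neurons by $(a,b)\in[d]^2$, with $v_{ab}=u_a/\sqrt d$ and $w_{ab}=u_b/\sqrt d$. Let $y=p^{-1}\one_S-\one$, and suppose $S$ has error $\xi\le1/2$. On the input $\bar u=d^{-1/2}\sum_bu_b$, the component of the error along $\bar u$ is $|S|/(pd^2)-1$. So $|S|\ge pd^2/2$. On the input $u_b$ the error is $d^{-1}\sum_ay_{ab}u_a$. Averaging over $b$ and using $y_{ab}\ge1/(2p)$ on $S$, we get
\[
\xi^2\ge\frac{\|y\|^2}{d^3}\ge\frac{|S|}{4p^2d^3}\ge\frac1{8pd}=\frac d{8pn}.
\]

For the second, take $r$ neurons with $v=w=u_a/\sqrt r$ for each $a\in[d]$. If $S$ misses all $r$ of them, the error on the input $u_a$ is $1$. These $d$ events are independent, and each has probability $(1-p)^r$.
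\end{proof}

\subsection{Multilayer Perceptron}

\begin{proof}[Proof of Proposition \ref{prop:deep}]
Fix $\ell\in\B$. The rows of $W_\ell$ have squared norm at most $c_2^2n_\ell/n_{\ell+1}$, and the columns of $W_{\ell+1}$ have squared norm at most $c_2^2n_{\ell+2}/n_{\ell+1}$. So Proposition~\ref{prop:block} applies with $\sigma_1=\sigma_2=c_1$ and with $\delta$ equal to the left side of \eqref{eq:ratio}. It gives the disjoint sets, their sizes, and \eqref{eq:spec}.

Let $F(z)=W_{\ell+1}\varphi_\ell(W_\ell z)$, and let $\hat F$ be its pruned version. For all $z,\hat z$,
\begin{equation}\label{eq:rec}
\|\hat F(\hat z)-F(z)\|\le\xi c_1^2\|\hat z\|+c_1^2\|\hat z-z\|.
\end{equation}
Let $z,\hat z$ be the inputs to layer $\ell$ in $\Phi$ and $\hat\Phi$, and note that $\|z\|\le c_1^{\ell-1}\|x\|$. Suppose $\|\hat z-z\|\le t\,c_1^{\ell-1}\|x\|$. By \eqref{eq:rec}, the corresponding bound holds after the bottleneck with $1+t$ replaced by $(1+\xi)(1+t)$. An unpruned layer leaves $t$ unchanged. Starting from $t=0$ gives \eqref{eq:deep}.
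\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cnn}]
Fix $\ell\in\B$. For a pixel $a$ of the hidden layer, let $Q_a$ extract the input patch that $a$ reads, and let $Q_a'$ extract the output patch to which $a$ writes. Then $\sum_aQ_a^\top Q_a=q^2I$, and likewise for $Q_a'$. The bottleneck has the form
\[
F(z)=\sum_a(Q_a')^\top\bar W_2\,\varphi_\ell(\bar W_1Q_az),
\]
where $\bar W_1\in\R^{d_{\ell+1}\times d_\ell q^2}$ and $\bar W_2\in\R^{d_{\ell+2}q^2\times d_{\ell+1}}$ are submatrices of $W_\ell$ and $W_{\ell+1}$. Their operator norms are at most $c_1$. The rows of $\bar W_1$ and the columns of $\bar W_2$ have squared norm at most $c_2^2(d_\ell\vee d_{\ell+2})/d_{\ell+1}$.

Apply Proposition~\ref{prop:block} to $(\bar W_1,\bar W_2)$ with accuracy $\xi/q^2$. For each resulting set of channels and every unit vector $y$, the Cauchy--Schwarz inequality gives
\[
\langle y,\hat F(z)-F(z)\rangle\le\frac{\xi c_1^2}{q^2}\sum_a\|Q_a'y\|\,\|Q_az\|\le\xi c_1^2\|z\|.
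\]
Hence \eqref{eq:rec} holds, and the proof ends as before.
\end{proof}

\end{document}
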